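# Adversarial VC dimension and Wasserstein out-of-sample accuracy of ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples are needed before the adversarial accuracy of a neural network on its training set can be trusted? We study this question for ReLU networks with unrestricted real weights, under pointwise and $p$-Wasserstein threat models with $l_2$ or $l_\infty$ cost. For a fully connected network with $n$ inputs, $L$ hidden layers of width $k$ and $W$ parameters, we prove that the adversarial VC dimension is $\Theta(WnL\log(1+k/n))$ at every radius in $(0,1/2)$. We assume that $n$ and $k$ exceed a constant multiple of $\log(nkL)$, and that there are at least $n$ hidden units and at most $n$ classes. The ordinary VC dimension is only $O(WL\log W)$. We deduce the worst-case rate of uniform convergence of adversarial accuracy, up to universal constants, for every $p$ and every positive budget up to $1/8$. The upper bounds extend to networks with weight sharing and skip connections. Finally, for $l_\infty$ cost and budgets up to $1/20$, we give convolutional architectures with a one-channel bottleneck on which every training method needs $\Omega(WnL)$ samples. One of them has a bounded number of parameters and needs $\Omega(n)$ samples, whereas in the pointwise case $O(\log n)$ suffice for a learner that may leave the architecture. The lower bounds use high-precision weights.

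## 1 Introduction

Adversarial training often produces networks that resist attacks on the training images far better than on new ones (Madry et al., 2018; Schmidt et al., 2018). For clean accuracy, the worst case of this gap is governed by the VC dimension. For ReLU networks with $W$ parameters and $L$ layers, that dimension is of order $WL$ up to a logarithm (Bartlett et al., 2019). To our knowledge, its adversarial counterpart has not been determined, even for one hidden layer.

Bai, He, Jiang and Obłój (2023) study the question in the Wasserstein threat model, where an attacker divides an average budget among the images. Their out-of-sample guarantees use convergence of the empirical measure, which has rate $N^{-1/n}$ for $N$ samples in dimension $n$. They leave open how the values and optimizers of the empirical training problem relate to those of the population problem.

Two known results suggest that attacks might cost nothing statistically. They do not increase the VC dimension of linear classifiers (Cullina et al., 2018). Moreover, in the pointwise model every binary VC class can be learned robustly at the ordinary rate, if the learner may output a classifier outside the class (Montasser, 2026; Hanneke and Shaeiri, 2026). We show that training a network is different. When the width is at least $n$, an attack on $n$ inputs acts like a multiplication of the depth by $n$, up to logarithms.

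Our contributions concern $l_2$ and $l_\infty$ costs on the unit cube and networks with arbitrary real weights.

**1)** We bound the adversarial VC dimension of every ReLU architecture. For fully connected networks satisfying the size conditions in Assumption 4.1, we prove a matching lower bound. The answer is the number of parameters times the logarithm of the largest number of linear regions, up to universal constants.

**2)** For adversarial accuracy, and for bounded monotone losses of the logit gap, we compare the empirical and population Wasserstein problems uniformly over weights and budgets. For the same fully connected networks, the rate for accuracy is optimal at every order $p$ and every budget in $(0,1/8]$.

**3)** For $l_\infty$ cost and budgets in $(0,1/20]$, we construct convolutional architectures on which no training method avoids the factor $n$. The bound survives arbitrary enlargement of the network on either side of a one-channel layer. In the pointwise case it gives an exponential separation between proper and improper robust learning of a neural network.

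## 2 Related Work

**Wasserstein Distributionally Robust Optimization (W-DRO).** Staib and Jegelka (2017) and Sinha et al. (2018) introduced distributional threat models, and Bai et al. (2023) developed first-order attacks and accuracy estimates for them. Lee and Raginsky (2018), Gao (2023) and Birrell and Shen (2026) give statistical guarantees under complexity conditions on the loss class. We use the same reduction to a dual function class as Lee and Raginsky. Our task is to determine its complexity for networks without weight bounds.

**Adversarial Generalization.** Cullina et al. (2018) defined the adversarial VC dimension. Montasser et al. (2019) built an abstract class of VC dimension one that no proper learner can learn robustly. Our final averaging argument in Appendix D follows theirs. The new difficulty is to force errors for every choice of network weights. Upper bounds containing a factor $n$ are known when the learner is compared with a benchmark at a larger radius (Ashtiani et al., 2023; Bhattacharjee et al., 2023).

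Yin et al. (2019) and Xiao et al. (2024) study Rademacher complexity under norm constraints. Gao et al. (2019) and Bubeck and Sellke (2021) ask how large a model must be to fit data robustly. We instead fix the architecture and ask how much data it needs.

**VC Dimension of Networks.** We use polynomial sign counting (Warren, 1968; Goldberg and Jerrum, 1995) and its layerwise form (Bartlett et al., 1998, 2019). Listing all activation patterns of $U$ hidden units would give an adversarial bound growing with $WU$. Proposition 4.2 avoids this loss.

Storing many bits in one weight is classical (Koiran and Sontag, 1997; Bartlett et al., 1998), as are sawtooth networks (Montúfar et al., 2014; Telgarsky, 2016). Treating an input as a witness to a system of constraints underlies the hardness of network verification (Katz et al., 2017). Our lower bound combines these ideas so that the attacker performs the bit extraction.

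## 3 Preliminaries

Throughout, $c,C>0$ are universal constants that may change from line to line.

**Networks.** Let $\mathcal X=[0,1]^n$, $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$, and $\sigma(t)=\max(t,0)$. An *architecture* has $L\ge1$ hidden layers of widths $k_1,\dots,k_L$. Each hidden unit applies $\sigma$ to an affine function of the inputs and of units in earlier layers. The output $f_\theta(x)\in\mathbb R^m$ is affine in the inputs and hidden units. Each coefficient is either fixed or a coordinate of $\theta\in\mathbb R^W$, and each coordinate is used at least once. This allows skip connections and weight sharing. Put
$$U=\sum_l k_l,\qquad \rho(k)=n\log(1+k/n),\qquad R=\sum_l\rho(k_l).$$

The *logit gap* is $g_\theta(x,y)=f_\theta(x)_y-\max_{i\ne y}f_\theta(x)_i$. A point is classified correctly when its gap is positive. Fix $\|\cdot\|=\|\cdot\|_r$ with $r\in\{2,\infty\}$, and set
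$$\operatorname{mar}^\gamma_\theta(x,y)=\min\{\|x'-x\|:x'\in\mathcal X,\ g_\theta(x',y)\le\gamma\},$$
with $\min\emptyset=\infty$. We call $\operatorname{mar}_\theta=\operatorname{mar}_\theta^0$ the *margin*.

**Threat Models.** For $p\in[1,\infty]$, the ball $B_\delta(P)$ consists of the laws of $(x',y)$ over all couplings in which $(x,y)\sim P$, $x'\in\mathcal X$, and $\|x'-x\|$ has $L^p$ norm at most $\delta$. The pointwise model is $p=\infty$. For a nonincreasing, left-continuous $\ell:\mathbb R\to[0,1]$, define
$$A_\delta(\theta)=\inf_{Q\in B_\delta(P)}Q(g_\theta>0),\qquad V_\delta(\theta)=\sup_{Q\in B_\delta(P)}\mathbf E_Q[\ell(g_\theta)].$$
The choice $\ell=\mathbf 1_{(-\infty,0]}$ gives $V_\delta=1-A_\delta$. Hats indicate that $P$ is replaced by the empirical measure $\widehat P$ of $N$ independent samples.

**VC Dimensions.** The *adversarial VC dimension* $\mathrm{VC}_\delta$ is the VC dimension of the sets $\{(x,y):\operatorname{mar}_\theta(x,y)\le\delta\}$, $\theta\in\mathbb R^W$.

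We use the following form of Warren's theorem (Goldberg and Jerrum, 1995). If $q\ge w$, then $q$ polynomials of degree at most $\Delta$ in $w$ variables take at most
$$(8e\Delta q/w)^w \tag{1}$$
sign vectors in $\{-,0,+\}^q$. In particular, $(8e\Delta q)^w$ is a bound for every $q\ge1$.

Applying this layer by layer, as in Bartlett et al. (2019), gives at most $(CLM(U+m))^{W(L+1)}$ clean error patterns on $M$ points. Hence, with or without weight sharing,
$$\mathrm{VC}_0\le CWL\log(WUm). \tag{2}$$

## 4 Adversarial VC Dimension: upper and lower bounds

**General Architectures.** For later use, we allow each point to carry its own radius.

**Theorem 4.1.** *For every architecture and every $\gamma\in\mathbb R$, the sets*
$$\{(x,y,t)\in\mathcal X\times\mathcal Y\times[0,\infty):\operatorname{mar}^\gamma_\theta(x,y)\le st\},\qquad \theta\in\mathbb R^W,\ s>0,$$
*form a class of VC dimension at most*
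$$D=CW(R+n+L\log L+\log m).$$
*In particular, $\mathrm{VC}_\delta\le D$ for every $\delta\ge0$.*

The proof is in Appendix A. A single network has at most $e^{CR}$ activation patterns, but as $\theta$ varies there may be $2^U$ of them. The next proposition lets us count only the patterns that can occur together, in tuples of length $W+1$.

**Proposition 4.2.** *Let $\mathcal P$ be a family of subsets of a finite set $\mathcal A$, let $w\ge1$ be an integer, and let $K,T\ge1$. Suppose that:*

*(i) for each nonempty $\mathcal A'\subset\mathcal A$, there are at most $(K|\mathcal A'|)^w$ distinct sets $F\cap\mathcal A'$ with $F\in\mathcal P$;*

*(ii) at most $T$ sequences in $\mathcal A^w$ have all their entries in a common member of $\mathcal P$.*

*Then $|\mathcal P|\le((w+1)K^wT^2)^2$.*

**Fully Connected Networks.** The upper bound is attained by the standard architecture, including the case of one hidden layer.

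**Assumption 4.1.** The network is fully connected, all weights and biases are free, and there are no skip connections. Its $L$ hidden layers have width $k$. Moreover, $m\le n\le kL$ and $\min(n,k)\ge C_0\log(nkL)$, where $C_0$ is a sufficiently large universal constant.

**Theorem 4.3.** *Under Assumption 4.1, for every $0<\delta<1/2$,*
$$c\,WnL\log(1+k/n)\le\mathrm{VC}_\delta\le C\,WnL\log(1+k/n).$$

Here $R=nL\log(1+k/n)\ge cL\min(n,k)$. Thus $R$ dominates the other terms in $D$, which gives the upper bound. The lower bound follows from a stronger statement, proved in Appendix B.

**Proposition 4.4.** *Under Assumption 4.1 there are $M\ge cWR$ points $x^1,\dots,x^M$, all labelled $1$, with the following property. For every $\chi\in\{0,1\}^M$ and $0<\eta<1/2$, some network classifies all of them correctly and satisfies*
$$\operatorname{mar}_\theta(x^i,1)\le\eta\ \text{ if }\chi_i=1,\qquad \tfrac12\le\operatorname{mar}_\theta(x^i,1)\le\tfrac12+\eta\ \text{ if }\chi_i=0.$$

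Comparison with (2) shows that the dimension jumps by a factor of at least $c\min(n,k)/\log W$ as soon as $\delta>0$.

Proposition 4.4 also exhibits severe overfitting. Let $P$ be uniform on these points, take $\eta\le\delta<1/2$, and put $\chi_i=1$ exactly on the unseen points. The resulting network satisfies
$$A_0=1,\qquad \widehat A_\delta\ge1-(2\delta)^p,\qquad A_\delta\le N/M,$$
where $(2\delta)^\infty=0$.

## 5 Performance Bounds

**Values and Optimizers.** The next two theorems are proved in Appendix C.

**Theorem 5.1.** *Fix an architecture, a law $P$, an order $p\in[1,\infty]$ and a loss $\ell$ as in Section 3. Then*
$$\mathcal E_N:=\sup_{\theta\in\mathbb R^W,\ \delta>0}|\widehat V_\delta(\theta)-V_\delta(\theta)|$$
*satisfies $\mathbf E[\mathcal E_N]\le C\sqrt{D/N}$. With probability at least $1-\zeta$, it is at most $C\sqrt{(D+\log(1/\zeta))/N}$.*

Consequently, the empirical and population optimal values differ by at most $\mathcal E_N$. Every $\varepsilon$-minimizer of $\widehat V_\delta$ is an $(\varepsilon+2\mathcal E_N)$-minimizer of $V_\delta$. Neither conclusion needs a Lipschitz constant or a small budget.

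**Theorem 5.2.** *Under Assumption 4.1, for all $p\in[1,\infty]$, $0<\delta\le1/8$ and $N\ge1$,*
$$\sup_P\ \mathbf E\sup_\theta|\widehat A_\delta(\theta)-A_\delta(\theta)|\ \asymp\ \min\left\{1,\sqrt{\frac{WnL\log(1+k/n)}{N}}\right\},$$
*with universal implied constants. The lower bound also holds without the absolute value.*

**Arbitrary Training Methods.** Theorem 5.2 leaves open whether regularization or early stopping could always avoid the overfitting networks. For some architectures, no method can.

Take labels $\pm1$ and a real score $f$, with logit gap $yf(x)$. Put $d=\lfloor n/4\rfloor$ and split the input as
$$x=(u_0,\dots,u_d,\ b_1,\dots,b_d,\ z,\ \xi),$$
where $z$ is a scalar and $\xi$ contains the remaining coordinates. Let $\mathcal B_n$ consist of all scores
$$f(x)=F(v_1,\dots,v_d,z),\qquad v_j=G(u_{j-1},u_j,b_j,\xi),$$
with continuous real-valued $F$ and $G$. Thus a shared filter $G$, conditioned on $\xi$, produces one channel, which is read by a head $F$. Both $G$ and $F$ may be networks of any size.

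**Theorem 5.3.** *Let $n\ge100$, and let $W,L$ be positive integers with $L^2\le W\le n^2$. There is a ReLU architecture $\mathcal F\subset\mathcal B_n$ with at most $CW$ parameters, depth at most $CL$ and width at most $Cn$ for which the following holds.*

*Let $r=\infty$, $p\in[1,\infty]$ and $0<\delta\le1/20$. For every possibly randomized rule mapping $N$ samples to $\widehat f\in\mathcal B_n$, there is a law $P$ such that*
$$\sup_{f\in\mathcal F}A_\delta(f)-\mathbf E[A_\delta(\widehat f)]\ge c\min\{1,WnL/N\}.$$
*When $p=\infty$, this law can be chosen so that the supremum equals $1$.*

The proof is in Appendix D. By Theorem 5.1, maximizing empirical adversarial accuracy over $\mathcal F$ has expected excess error at most $C\sqrt{WnL/N}$. At any sufficiently small fixed excess error, training this architecture therefore needs $\Theta(WnL)$ samples.

Its ordinary VC dimension is $O(WL\log n)$. Hanneke and Shaeiri (2026) prove that, for unrestricted learners, the sample complexity of pointwise robust learning is at most a constant times the ordinary PAC sample complexity. For $p=\infty$, such a learner needs only $O(WL\log n)$ samples at fixed accuracy.

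When $W=L=1$, the input $\xi$ is unused and $\mathcal F$ is a convolutional network with a bounded number of parameters. The two sample complexities are then $\Theta(n)$ and $O(\log n)$.

## 6 Limitations and future work

**Limitations.** The lower bounds concern worst-case distributions and use high-precision weights. Precision is necessary: weights with $b$ bits give at most $2^{Wb}$ networks, so every VC dimension considered here is then at most $Wb$. The same restriction applies to classical bit-extraction bounds.

Theorem 5.1 does not cover unbounded losses such as cross entropy. Theorem 5.3 uses the $l_\infty$ cost and the one-channel layer. For fully connected networks, our lower bound concerns uniform convergence and does not apply to every training rule.

**Future work.** It would be useful to know whether some rule trains fully connected networks robustly from about $WL$ samples. Another question is whether Theorem 5.3 persists for $l_2$ cost or for a bounded number of channels.

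## A Upper Bound on the Adversarial VC Dimension

**Proof of Proposition 4.2.** By (ii), every member has at most $T^{1/w}$ elements. For a sequence $\mathbf a$, let $\mathcal P_{\mathbf a}$ be the family of members containing all its entries. For each length $j\le w$, at most $T$ of these families are nonempty, since a nonempty sequence can be padded by repetition.

Set $\beta=|\mathcal P|^{-1/(2w)}$. Call an element *heavy for* $\mathbf a$ if it belongs to more than $\beta|\mathcal P_{\mathbf a}|$ members of $\mathcal P_{\mathbf a}$. By double counting, there are at most $T^{1/w}/\beta$ heavy elements. By (i), the number of members consisting only of these elements is at most
$$(KT^{1/w}/\beta)^w=K^wT|\mathcal P|^{1/2}.$$

Given $F\in\mathcal P$, start with the empty sequence. Repeatedly append an element of $F$ that is not heavy for the current sequence. Stop when there is none, or when the length reaches $w$.

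If the procedure stops before length $w$, then $F$ consists only of heavy elements. Otherwise it belongs to a family of size at most $\beta^w|\mathcal P|=|\mathcal P|^{1/2}$. Summing over the possible final sequences gives
$$|\mathcal P|\le wT\cdot K^wT|\mathcal P|^{1/2}+T|\mathcal P|^{1/2}.$$
This implies the claim. ∎

The function $\rho$ is increasing and subadditive, and $\log(1+q)\le\rho(q)\le q$. Write $\binom q{\le\nu}=\sum_{j\le\nu}\binom qj$. The bounds $2^q$ for $q\le\nu$ and $(eq/\nu)^\nu$ for $q\ge\nu$ give
$$\binom q{\le\nu}\le e^{C\rho(q)}\qquad\text{for }\nu\in\{n,n+1\}. \tag{3}$$

**Lemma A.1.** *Let $a_1,\dots,a_q$ be affine functions on $\mathbb R^\nu$, where $\nu\in\{n,n+1\}$. Suppose that their coefficients, and a radius $\varrho$, are polynomials of degree at most $\Delta$ in a parameter. Fix $x_0\in\mathbb R^\nu$.*

*There are at most $e^{C\rho(q)}$ polynomials in the parameter, of degree at most $Cn\Delta$, whose signs determine the following for every $J\subset\{1,\dots,q\}$: whether $\{a_j\ge0,\ j\in J\}$ is nonempty, and whether it meets the closed Euclidean ball of radius $|\varrho|$ about $x_0$.*

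*Proof.* Suppose that the polyhedron is nonempty. Its nearest point to $x_0$ is the orthogonal projection of $x_0$ onto the affine space cut out by the active constraints. This space equals $\{a_j=0,\ j\in I\}$ for some $I\subset J$ with linearly independent gradients. In particular, $|I|\le\nu$.

Let $A_I$ have these gradients as rows, and put $G_I=\det(A_IA_I^\top)$, with $G_\emptyset=1$. When $G_I>0$, the projection is
$$x_I=x_0-A_I^\top(A_IA_I^\top)^{-1}(a_j(x_0))_{j\in I}.$$
By Cramer's rule, the expressions
$$G_I,\qquad G_Ia_j(x_I)\quad(1\le j\le q),\qquad G_I^2(\varrho^2-\|x_I-x_0\|_2^2)$$
extend to polynomials of degree at most $Cn\Delta$. Their signs tell us which candidates $x_I$ exist, which constraints they satisfy, and whether they lie in the ball. There are $(q+2)\binom q{\le\nu}$ of them, so (3) finishes the proof. ∎

The lemma also decides feasibility when some inequalities are strict. Indeed, a system of inequalities of the forms $\langle a,x\rangle+b>0$ and $\langle a,x\rangle+b\le0$ is feasible exactly when the corresponding system
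$$\langle a,x\rangle+bh\ge1,\qquad \langle a,x\rangle+bh\le0,\qquad h\ge1 \tag{4}$$
is feasible in $(x,h)$.

A pattern $\alpha\in\{0,1\}^U$ *occurs for* $\theta$ if, at some $x\in\mathbb R^n$, it indicates exactly the units with positive preactivation. To *freeze* $\alpha$ means to replace the ReLU at each unit $e$ by multiplication by $\alpha_e$. All preactivations and outputs then become affine in $x$, with coefficients of degree at most $L+1$ in $\theta$.

**Lemma A.2.** *Let $w=W+1$. The number of $w$-tuples of patterns that occur for a common $\theta$ is at most $\exp(Cw(R+L\log L))$.*

*Proof.* Fix the restrictions of the $w$ patterns to the layers before $l$. We count their extensions to layer $l$. If $k_l\le n$, there are at most $2^{wk_l}\le e^{w\rho(k_l)}$.

Suppose that $k_l>n$. Freezing the $j$th partial pattern makes the preactivations in layer $l$ affine. Let $\Sigma_j(\theta)$ be the set of positivity patterns that these $k_l$ functions take on $\mathbb R^n$. The hyperplane arrangement bound gives $|\Sigma_j(\theta)|\le\binom{k_l}{\le n}$. Zeros cause no difficulty, because subtracting a small positive constant from each function places every realized pattern in an open cell.

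Apply Lemma A.1 to the $2k_l+1$ possible inequalities in (4). It shows that $\Sigma_j(\theta)$ is determined by the signs of at most $e^{C\rho(k_l)}$ polynomials of degree at most $CnL$. By (1), the tuple $(\Sigma_1(\theta),\dots,\Sigma_w(\theta))$ takes at most $(CnLe^{C\rho(k_l)})^w$ values.

Every extension that occurs for $\theta$ lies in $\prod_j\Sigma_j(\theta)$. Since $\log n\le\rho(k_l)$, there are at most $\exp(Cw(\rho(k_l)+\log L))$ extensions. Multiply over the layers. ∎

**Proof of Theorem 4.1.** Fix $M$ points $(x_i,y_i,t_i)$. The parameter $(\theta,s)$ has $w=W+1$ coordinates. Let $\mathcal A$ consist of all triples $(i,y',\alpha)$ with $y'\ne y_i$ and $\alpha\in\{0,1\}^U$.

Call such a triple *successful* if $\alpha$ occurs for $\theta$ and some $x\in\mathcal X$ satisfies these conditions:

- $\|x-x_i\|\le st_i$;
- each frozen preactivation is nonnegative where $\alpha_e=1$ and nonpositive where $\alpha_e=0$;
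- the frozen output for $y_i$, minus the frozen output for $y'$, is at most $\gamma$.

By induction over the layers, the second condition makes the frozen network agree with the actual network at $x$. Hence $\operatorname{mar}_\theta^\gamma(x_i,y_i)\le st_i$ exactly when some triple with first entry $i$ is successful. Let $\mathcal P$ be the family of sets of successful triples as $(\theta,s)$ varies. If the points are shattered, then $2^M\le|\mathcal P|$.

We check the hypotheses of Proposition 4.2. Occurrence of $\alpha$ is a system of the form (4) with $U+1$ inequalities. The three listed conditions involve at most $U+4n+1$ affine inequalities and, when $r=2$, one Euclidean ball. By Lemma A.1, success of one triple is determined by at most $e^{C(R+n)}$ polynomials of degree at most $CnL$. Thus (i) holds with
$$\log K\le C(R+n+\log L).$$
By Lemma A.2, (ii) holds with
$$\log T\le w\log(Mm)+Cw(R+L\log L).$$
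It follows that
$$M\le Cw(\log M+R+n+L\log L+\log m).$$
Solving this inequality allows us to replace $\log M$ by $\log w$, after changing $C$. Finally, $W\le(U+n+m+1)^2$ and $\log(1+U)\le R$, so $\log w$ is absorbed by the other terms. ∎

## B Lower Bound for Fully Connected Networks

**Proof of Proposition 4.4.** We store $\chi$ in the binary expansions of the weights. Each data point is the address of one bit. We then build a nonnegative network $\Pi$ that has a zero near this point exactly when the bit is $1$.

*Sizes.* Put $\nu=\min(n,k)$ and $q=\lfloor\nu/100\rfloor$. Let $\omega$ be the largest power of two not exceeding $k/(10q)$, so that $\omega\ge\max(8,5k/\nu)$. Set
$$\beta=\omega^L/2,\qquad B=q\log_2\beta.$$
Then $B$ is an integer and $cR\le B\le kL$.

A *cell* is a triple of positive integers $(l,a,b)$ with $l\le L$ and $a\le k/10$. We require $b\le n/10$ when $l=1$, and $b\le k/10$ otherwise. Since $m\le n$, we have $W\le C(nk+(L-1)k^2)$. There are therefore at least $cW$ cells.

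*Data points.* There is one point for each cell and each $t\in\{1,\dots,B\}$, so $M\ge cWR$. Its first coordinates form an address consisting of binary codes for
$$(l,a),\qquad b_1,\qquad b_2,\qquad t.$$
Here $(b_1,b_2)=(b,1)$ if $l=1$, and $(b_1,b_2)=(1,b)$ otherwise. The last field is the binary expansion $t=\sum_{i=1}^h t_i2^{i-1}$, where $h=\lceil\log_2(B+1)\rceil$. An address has $O(\log(nkL))$ bits. All other coordinates of the point are zero.

In each cell store
$$\mu_{l,a,b}=2^{-B}\Big(\frac12+\sum_{t=1}^B\chi_{l,a,b,t}2^{t-1}\Big)\in(0,1).$$
The fractional part of $2^{B-t}\mu_{l,a,b}$ lies in $(1/2,1)$ if $\chi_{l,a,b,t}=1$, and in $(0,1/2)$ otherwise.

*Constraints.* For a general input $x\in\mathcal X$, denote its address coordinates by $\xi$. Multiply the next coordinates by $n/\eta$, and name the resulting nonnegative variables
$$z_1,\dots,z_q,\qquad v_0,\dots,v_h,\qquad e_1,\dots,e_{\lfloor n/10\rfloor}.$$
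For large $C_0$, these coordinates fit and leave $x_n$ unused. Let $\Pi$ be the sum of the following penalties, each of which is nonnegative on $\mathcal X$. The symbol $\pm$ means that both terms are included.

1. Include $\sigma(\xi_i)-2\sigma(\xi_i-1/2)=\min(\xi_i,1-\xi_i)$ for each address coordinate. These terms vanish exactly when $\xi$ is binary.

2. Include all $\sigma(z_j-1)$ and $\sigma(v_i-1)$. They impose $z_j,v_i\in[0,1]$.

3. Let $S(z)=\operatorname{dist}(\omega z,2\mathbb Z)$ on $[0,1]$, and let $S=0$ elsewhere. This is a linear combination of $\omega+1$ ReLUs. Its $L$-fold composition satisfies $S^L(z)=\operatorname{dist}(\omega^Lz,2\mathbb Z)$ on $[0,1]$. Include all $S^L(z_j)$. They impose $\beta z_j\in\mathbb Z$. Thus $Z=\sum_j\beta^jz_j$ is an integer, and every integer in $[0,2^B)$ is possible.

4. Use two ReLUs to impose $1/2\le2^Bv_0-Z\le1$.

5. For $1\le i\le h$, include
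$$\sigma\big(\pm(v_i-v_{i-1})-t_i\big),\qquad \sigma\big(\pm(2^{-2^{i-1}}v_i-v_{i-1})-(1-t_i)\big).$$
Given items 1 and 2, these vanish exactly when $v_i=2^{t_i2^{i-1}}v_{i-1}$. Hence $v_h=2^tv_0$.

6. Impose $\sum_be_b=1$, and require $\sum_be_b\operatorname{code}(b)$ to equal the $b_1$ field. Each scalar equality costs two ReLUs. The codes are distinct vertices of a cube, so at a data address these equalities force $e$ to be the indicator of $b_1$.

7. Let $H_{l,a}$ be the Hamming distance from the first field to the code of $(l,a)$. Let $H'_b$ be the Hamming distance from the $b_2$ field to the code of $b$. Extend both affinely in $\xi$. In the first layer compute $e'_b=\sigma(1-H'_b)$. Write $e^{(1)}=e$ and $e^{(l)}=e'$ for $l\ge2$. For each $l,a$, place in layer $l$ the penalties
$$\sigma\Big(\pm\Big(\sum_b\mu_{l,a,b}e_b^{(l)}-v_h\Big)-H_{l,a}\Big).$$
At a data address, and given the previous constraints, the unaddressed pairs vanish because $H_{l,a}\ge1$. The addressed pair imposes $v_h=\mu_{l,a,b}$.

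These constraints have a solution at the address $(l,a,b,t)$ exactly when
$$2^{B-t}\mu_{l,a,b}\in\mathbb Z+[1/2,1],$$
that is, exactly when $\chi_{l,a,b,t}=1$. Necessity follows from items 3, 4, 5 and 7. For sufficiency, take $v_h=\mu_{l,a,b}$, determine the other $v_i$ from item 5, and take $Z=\lfloor2^{B-t}\mu_{l,a,b}\rfloor$. All variables of this solution lie in $[0,1]$. After undoing the scaling, it is therefore within distance $\eta$ of the data point.

*Realization.* Items 1, 2, 4, 5 and 6 use only the first layer. Item 3 uses $q(\omega+1)\le0.11k$ units per layer, and the penalties in item 7 use at most $0.2k$.

The nonnegative quantities $e'$, $\xi$, $v_h$ and $\sigma(x_n-1/2)$ can be copied through successive ReLU layers. One more unit per layer carries the sum of the earlier penalties. The required width is at most $0.42k+O(\log(nkL))\le k$.

*Margins.* If $\chi_i=0$, then $\Pi$ has no zero within distance $1/2$ of $x^i$. Indeed, such a zero would have a binary address, necessarily that of $x^i$. By compactness, choose $0<\tau<1$ with $\Pi>\tau$ on all these balls. Define
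$$f_\theta(x)_1=\Pi(x)-\tau-K\sigma(x_n-1/2),$$
and set the other outputs to zero.

Every data point is classified correctly, because item 6 gives $\Pi\ge1$ there. Points with $\chi_i=1$ have margin at most $\eta$. The remaining points have margin at least $1/2$. For sufficiently large $K$, raising $x_n$ to $1/2+\eta$ misclassifies each of them. ∎

## C Out-of-Sample Bounds

**Proof of Theorem 5.1.** Put $\psi(t)=t^p$ if $p<\infty$. If $p=\infty$, let $\psi(t)$ be $0$ for $t\le1$ and $\infty$ otherwise. For $s>0$, define
$$\phi_{\theta,s}(x,y)=\max_{x'\in\mathcal X}\{\ell(g_\theta(x',y))-\psi(\|x'-x\|/s)\}\in[0,1].$$
The loss is bounded and upper semicontinuous. Wasserstein duality (Blanchet and Murthy, 2019; Zhang et al., 2025) gives
$$V_\delta(\theta)=\inf_{s>0}\{(\delta/s)^p+\mathbf E_P[\phi_{\theta,s}]\}$$
for $p<\infty$. For $p=\infty$, we have $V_\delta(\theta)=\mathbf E_P[\phi_{\theta,\delta}]$. In both cases,
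$$\mathcal E_N\le\sup_{\theta,s}|\mathbf E_{\widehat P}[\phi_{\theta,s}]-\mathbf E_P[\phi_{\theta,s}]|. \tag{5}$$

Fix $0<u<1$ and let $K=\lceil1/u\rceil$. For $1\le i\le K$, write $\{\ell\ge i/K\}=(-\infty,\gamma_i]$, allowing $\gamma_i=\pm\infty$. Set
$$\phi^{(i)}_{\theta,s}=\big(i/K-\psi(\operatorname{mar}^{\gamma_i}_\theta/s)\big)_+.$$
Rounding $\ell$ down to a multiple of $1/K$ shows that
$$0\le\phi_{\theta,s}-\max_i\phi^{(i)}_{\theta,s}\le u.$$

For $0<a\le i/K$, the condition $\phi^{(i)}_{\theta,s}\ge a$ is equivalent to $\operatorname{mar}^{\gamma_i}_\theta\le st$. Here $t=(i/K-a)^{1/p}$ for finite $p$, and $t=1$ otherwise. By Theorem 4.1, the $i$th class has pseudodimension at most $D$. Infinite values of $\gamma_i$ give constant functions.

A $[0,1]$-valued class of pseudodimension $D$ has $L^2(Q)$ covering number at most $(C/v)^{CD}$ at scale $v$, for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Cover each of the $K$ classes at scale $u/\sqrt K$ and take maxima. This covers $\{\phi_{\theta,s}\}$ at scale $2u$, with log-cardinality at most $CDu^{-1}\log(C/u)$.

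The functions are jointly Borel in the parameters and the data, so symmetrization and Dudley's inequality apply. They bound the expectation of the right side of (5) by
$$C\sqrt{D/N}\int_0^1\sqrt{u^{-1}\log(C/u)}\,du\le C\sqrt{D/N}.$$
Changing one sample changes that side by at most $1/N$. The bounded differences inequality gives the probability bound. ∎

**Proof of Theorem 5.2.** The upper bound follows from Theorem 5.1 and $D\le CWR$.

For the lower bound, use the points of Proposition 4.4. Give $x^1$ mass $1/2$, and divide the remaining mass equally among the others. Given the sample, set $\chi_i=1$ exactly when $i\ge2$ and $P(x^i)>\widehat P(x^i)$. Let $\pi$ and $\widehat\pi$ be the population and empirical masses of these points. Take the corresponding network with $\eta<\delta$.

All other points have margin at least $1/2$, so Markov's inequality gives
$$1-\widehat A_\delta\le\widehat\pi+(2\delta)^p.$$
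Under $P$, the attacker can misclassify all points with $\chi_i=1$. For finite $p$, it can also misclassify a further mass
$$\frac{\delta^p-\eta^p}{(1/2+\eta)^p}\le\frac14$$
taken from $x^1$. Letting $\eta\downarrow0$, we obtain for every $p$
$$\sup_\theta(\widehat A_\delta-A_\delta)\ge\pi-\widehat\pi=\sum_{i\ge2}\big(P(x^i)-\widehat P(x^i)\big)_+.$$

For $X\sim\operatorname{Bin}(N,a)$ with $a\le1/2$, we have $\mathbf E(a-X/N)_+\ge c\min(a,\sqrt{a/N})$ (Berend and Kontorovich, 2013). The expectation of the last sum is therefore at least $c\min(1,\sqrt{M/N})$. Since $M\ge cWR$, the theorem follows. ∎

## D Lower Bound for Arbitrary Training Methods

**Proof of Theorem 5.3.** Center the cube at zero and rescale it so that
$$\delta=10\cdot4^{-1/p}\quad\text{if }p<\infty,\qquad \delta=9\quad\text{if }p=\infty.$$
The original budget is at most $1/20$, so the new cube contains $[-25,25]^n$. This change of coordinates can be absorbed into the weights and biases.

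*Step 1: the architecture.* For $a\ge0$, define
$$\operatorname{cl}_a(t)=\sigma(t+a)-\sigma(t-a)-a,$$
which clips $t$ to $[-a,a]$. Also put
$$\kappa(t)=\sigma(t-10)-\sigma(t-11),\qquad \Lambda(t)=\operatorname{cl}_3(6-3|t|).$$
Powers of $\Lambda$ denote composition.

Let $J=\lceil\sqrt W\rceil$. An *address* is a triple $(a,a',t)$ with $1\le a,a'\le J$ and $0\le t<L$. Encode it in coordinates of $\xi$ taking the values $\pm21$, and set the unused coordinates to zero. There are $M=J^2L$ addresses, and their codes fit because $n\ge100$.

Given numbers $\mu_{a,a'}\in[-3,3]$, a subnetwork can compute
$$\mu(\xi)=\Lambda^t(\mu_{a,a'})$$
throughout the ball of radius $10$ about each address. Indeed, the values $\kappa(\xi_i)$ recover the address bits exactly. Indicators $e_a,e'_{a'},e''_t$ of the three fields are then computed as in item 7 of Appendix B. Finally, set
$$\bar\mu=\sum_a\operatorname{cl}_{3e_a}\Big(\sum_{a'}\mu_{a,a'}e'_{a'}\Big),\qquad \mu(\xi)=\sum_t\operatorname{cl}_{3e''_t}(\Lambda^t(\bar\mu)).$$
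Since $L\le J$, this uses $O(W)$ weights and $O(L)$ layers.

For $0<\tau<1$, define the *target network* by
$$v_j=\operatorname{cl}_{\kappa(b_j)}\big(u_j-\Lambda^L(u_{j-1})\big)+\operatorname{cl}_{\kappa(-b_j)}\big(u_j-\mu(\xi)\big),$$
$$f=\tau-\sum_{j<d}|v_j|-|v_d-\kappa(z)+\kappa(-z)|.$$
We have $|v_j|\le1$, so a single ReLU $\sigma(v_j+1)$ can pass $v_j$ to the head.

Let $\mathcal F$ have this computation graph, with all weights and biases free. Retain sharing across positions in the filter and in the sum over $j<d$. Then $\mathcal F\subset\mathcal B_n$ has the stated size and contains every target network.

*Step 2: labelled points.* Fix an address. Write $[u,b,z]$ for the input with this address, with $u_d=u$ and $b_d=b$, with the given $z$, and with all other coordinates zero. For $\varepsilon,\varepsilon'\in\{-1,1\}$, consider the following eleven *anchors*.

| Type | Point | Label |
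|---|---|---|
| 0 | $[0,0,0]$ | $+1$ |
| 1 | $[14\varepsilon,21\varepsilon',21\varepsilon]$ | $+1$ |
| 2 | $[0,0,21\varepsilon]$ | $-1$ |
| 3 | $[-14\varepsilon,12\varepsilon',21\varepsilon]$ | $-1$ |

Every target has margin at least $10$ at each anchor. To see this, note that $v_j=0$ for $j<d$ throughout the corresponding balls. For types 0 and 1 we have $f=\tau$. For types 2 and 3 we have $\varepsilon v_d\le0$, and hence $f\le\tau-1$.

Add two *reference points*: $[0,0,\tau]$ with label $+1$, and $[0,0,20+\tau]$ with label $-1$. Every target has margin exactly $10$ at both. Every classifier has margin at most $10$ at one of them, since it cannot give both labels to their midpoint.

For $1\le j\le d$, define two *queries* $q_j^\pm$ with label $-1$ by
$$b_1=-21,\qquad b_2=\dots=b_d=21,\qquad z=0,\qquad u_j=\pm9,$$
with all other $u_i$ equal to zero. On their balls of radius $10$, a target equals
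$$\tau-|\operatorname{cl}_1(u_1-\mu(\xi))|-\sum_{i\ge2}|\operatorname{cl}_1(u_i-\Lambda^L(u_{i-1}))|.$$
At address $(a,a',t)$, the subtracted terms all vanish only if
$$u_i=\Lambda^{(i-1)L+t}(\mu_{a,a'})\qquad(1\le i\le d).$$

The map $\Lambda$ sends each of $(-3,-1)$ and $(1,3)$ onto $(-3,3)$. By taking successive preimages, we can prescribe which interval contains each of the first $dL$ points of an orbit.

Consequently, for any signs $\chi_{\xi,j}$ indexed by addresses and positions, we can choose the numbers $\mu_{a,a'}$ so that the displayed $u_j$ satisfies $-\chi_{\xi,j}u_j>1$. It is then more than $10$ from the $u_j$ coordinate of $q_j^{\chi_{\xi,j}}$. By compactness, a sufficiently small $\tau$ gives margin at least $10$ at all selected queries. There are finitely many sign arrays, so we fix one $\tau$ that works for all of them.

*Step 3: anchors force errors.* Fix an address. Suppose that $f\in\mathcal B_n$ has margin greater than $9$ at all its anchors. We claim that, for every $j$, its margin is at most $9$ at one of $q_j^+$ and $q_j^-$.

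Fix $u'\in[-5,5]$ and $\varepsilon'\in\{-1,1\}$. Write
$$\varphi(u,b)=G(u',u,b,\xi),\qquad a_\varepsilon=\varphi(5\varepsilon,21\varepsilon').$$
Consider inputs with $u_{d-1}=u'$ and $z=21\varepsilon$, whose other coordinates, apart from $\xi$ and $(u_d,b_d)$, are zero. As $(u_d,b_d)$ varies, only $v_d$ changes.

The type 1 anchor forces $f>0$ at $(5\varepsilon,21\varepsilon')$. The anchors of types 2 and 3 force $f<0$ along the polygonal path
$$(5\varepsilon,0)\longrightarrow(-5\varepsilon,0)\longrightarrow(-5\varepsilon,21\varepsilon').$$
Therefore $\varphi$ never equals $a_\varepsilon$ on this path. By continuity,
$$\operatorname{sign}\big(a_\varepsilon-\varphi(5\varepsilon,0)\big)=\operatorname{sign}(a_\varepsilon-a_{-\varepsilon})\ne0.$$
The right side changes sign with $\varepsilon$. The intermediate value theorem now gives $u\in[-5,5]$ such that
$$G(u',u,21\varepsilon',\xi)=G(u',u,0,\xi).$$

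Starting from $u_0=0$, apply this successively, with $\varepsilon'=-1$ at the first position and $\varepsilon'=1$ afterwards. We obtain $u_1,\dots,u_d\in[-5,5]$. Let $x^*$ have these coordinates, the queries' values of $b$, and $z=0$.

Replacing $b$ by zero changes none of the $v_j$, and produces a point within distance $5$ of the type 0 anchor. Hence $f(x^*)>0$. For each $j$, the point $x^*$ is within distance $9$ of $q_j^+$ or $q_j^-$. This proves the claim.

*Step 4: from margins to accuracy.* Put $\pi=1/(6\max(d,N/M))$. Define $P_\chi$ by first choosing a uniform address. At that address, give mass $1/3$ to each reference point, $1/66$ to each anchor, and $\pi$ to each selected query. Put any remaining mass on the first reference point.

The corresponding target has all margins at least $10$. Its adversarial error is zero for $p=\infty$, and at most $(\delta/10)^p=1/4$ for finite $p$.

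For $f\in\mathcal B_n$, define $Y_\xi=1/66$ if some anchor at $\xi$ has margin at most $9$. Otherwise, let $Y_\xi$ be $\pi$ times the number of selected queries at $\xi$ with margin at most $9$. Let $Y$ be the average of $Y_\xi$ over addresses. Then
$$Y\le\min\{1/6,\ P_\chi(\operatorname{mar}\le9)\},\qquad P_\chi(\operatorname{mar}\le10)\ge1/3.$$

For $p=\infty$, the adversarial error of $f$ is at least $Y$. For finite $p$, the attacker can misclassify mass $Y$ at distance at most $9$, and a further mass $1/4-9Y/10$ at distance at most $10$. Enough mass is available, since the total is less than $1/3$. The transport cost is at most
$$9^pY+10^p(1/4-9Y/10)\le10^p/4=\delta^p.$$
Thus, for every $p$,
$$\sup_{f'\in\mathcal F}A_\delta(f')-A_\delta(f)\ge Y/10. \tag{6}$$

*Step 5: averaging.* Choose the signs $\chi_{\xi,j}$ independently and uniformly. Each selected query is absent from the sample with probability at least $1-N\pi/M\ge5/6$. Conditional on the sample and on the learner's randomness, the signs of absent queries remain uniform.

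Fix an address. If one of its anchors has margin at most $9$ under $\widehat f$, then $Y_\xi=1/66\ge d\pi/11$. Otherwise, Step 3 shows that each absent query has margin at most $9$ with conditional probability at least $1/2$. In either case, the conditional expectation of $Y_\xi$ is at least $\pi/11$ times the number of absent queries at that address. Hence
$$\mathbf E[Y]\ge\frac{5d\pi}{66}\ge\frac1{80}\min\{1,dM/N\}.$$
Some fixed $\chi$ therefore satisfies this bound. Combining it with (6) and $dM\ge cWnL$ completes the proof. ∎
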